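# Efficient Learning of Bayesian Network Classifiers under Unknown Class-Conditional Classification Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generative classifiers whose training labels are corrupted by an unknown noise matrix. Each of $k$ classes is a Bayesian network of bounded in-degree with its own unknown graph; only a common ordering of the attributes is given. We show that the joint distribution of the attributes and the noisy label can be learned in time polynomial in the number of attributes, the number of classes, the inverse accuracy and the condition number of the noise matrix. No separation, rank, positivity or treewidth condition is placed on the classes. The algorithm rests on a learning principle that can be checked on noisy data: calibration on examples whose first attributes are real and whose last attributes are simulated. We then recover the noise matrix and the noise-free Bayes classifier, in time polynomial in the inverse margin of an identifiability condition. Given logarithmically many attributes, this condition holds for almost all parameters. The principle also learns every stationary hidden Markov model from one noisy state label per sequence.

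## 1. Introduction

Bayesian network classifiers extend Naive Bayes by letting attributes depend on one another, possibly through a different graph in each class (Friedman et al., 1997). With clean labels, bounded in-degree and a known ordering of the attributes, each class can be fitted separately. Under *class-conditional classification noise* (CCCN), class $j$ is reported as $a$ with an unknown probability $T(a,j)$, and each observed class becomes a mixture of networks. Denis, Magnan and Ralaivola (2006) gave closed-form estimators for two classes with independent attributes. They asked for theoretical bounds and for a consistent learning principle under CCCN, having observed that the error on noisy test data does not tell whether the noise has been removed.

Much of the later work is statistical. Losses can be corrected when $T$ is known (Natarajan et al., 2013). The matrix $T$ is identifiable under irreducibility or anchor conditions (Scott et al., 2013; Patrini et al., 2017; Katz-Samuels et al., 2019), but the estimators need the noisy posterior or a search over a rich family of sets. Identification from independence has recently been developed by Hirose et al. (2026) and, for several classes, by Kanamori et al. (2026), who search over combinations of the observed mixtures.

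On the computational side, discarding the labels is costly. A fully polynomial algorithm for mixtures of product distributions would learn decision trees (Feldman et al., 2008), and no statistical query algorithm achieves this running time (Chen & Moitra, 2019). Spectral methods need conditionally independent views of full rank, or small separators that produce them (Anandkumar et al., 2012a; 2012b). Liu and Moitra (2025) learn all low-rank sequence distributions, but they need conditional queries, and networks of bounded in-degree can have exponential rank. We know of no published algorithm that learns such networks under unknown CCCN in time polynomial in the number of classes.

We give such an algorithm. It learns the noisy distribution of every Bayesian network classifier of fixed in-degree and known ordering, whether or not the noise matrix is identifiable (Theorem 1 and Corollary 1). It then yields the noise-free Bayes classifier, either from anchors (Theorem 2) or from a condition that extends the two-attribute condition of Denis et al. to any number of classes and to unknown graphs (Theorem 3).

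The difficulty is the propagation of errors. The noisy posterior obeys a linear recursion along the attributes, as in observable operator models (Jaeger, 2000). Learning such a recursion step by step is consistent (Sun et al., 2016), but the direct error bound is multiplied at every step. We never estimate the recursion. We allow the predictor at each position to read a simulated continuation of the example, and we calibrate all positions against one another. This forces the predictors to satisfy the *true* recursion approximately, and under the true recursion errors only add. The calibration procedure is the boosting argument of Trevisan et al. (2009) and Hébert-Johnson et al. (2018), with polynomial tests as in Gopalan et al. (2022). Simulated continuations are familiar in structured prediction (Daumé et al., 2009). Our contribution is that this combination implies accuracy in total variation.

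Section 2 defines the models. The learning principle is established in Section 3 and made into an algorithm in Section 4. Section 5 recovers the noise-free classifier.

## 2. Preliminaries

We write $\|\cdot\|$ for the $\ell_1$ norm of a vector and for the induced matrix norm, which is the largest absolute column sum. The probability simplex of $\mathbb R^k$ is $\Delta_k$, with vertices $e_1,\dots,e_k$. Attributes take values in an alphabet $\Sigma$ of size $L\ge2$. A word $x$ has prefixes $x_{\le t}$ and $x_{<t}$, and a function of a prefix is also regarded as a function of any longer word. Arithmetic operations have unit cost.

### 2.1. Bayesian Network Classifiers under CCCN

The class $Y\in\{1,\dots,k\}$, $k\ge2$, has prior $\pi$. Given $Y=j$, the example $X\in\Sigma^n$ has distribution
$$P_j(x)=\prod_{t=1}^nP_j(x_t\mid x_{<t}).$$
The classifier has *in-degree* $D$ if each factor depends on at most $D$ earlier attributes. These parents are unknown and may vary with $j$. Naive Bayes is the case $D=0$.

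The learner sees independent pairs $(X,Z)$, where $P(Z=a\mid X,Y=j)=T(a,j)$. The column-stochastic matrix $T$ is unknown. We assume that it is invertible and that a bound $\kappa\ge\|T^{-1}\|$ is given. For two classes with noise rates $\eta^0+\eta^1<1$, one may take $\kappa=2/(1-\eta^0-\eta^1)$.

### 2.2. Sequential Models

The proof allows the hidden class to change along the word. A *dictionary* consists, for each $t\le n$, of a known list $\Phi_t$ of at most $d$ efficiently computable functions $\Sigma^t\to[0,1]$.

**Definition 1.** *A* sequential model *of weight $B\ge1$ has hidden states $S_0=1$ and $S_1,\dots,S_n\in\{1,\dots,k\}$. Given the whole past, with $X_{<t}=x_{<t}$ and $S_{t-1}=i$, the probability that $X_t=x_t$ and $S_t=j$ is the entry $(j,i)$ of*
$$W_t(x_{\le t})=\sum_{\phi\in\Phi_t}\phi(x_{\le t})\,W_{t,\phi},\qquad\text{where}\quad \sum_{\phi\in\Phi_t}\|W_{t,\phi}\|\le B .$$
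*The matrices $W_t(x_{\le t})$ are nonnegative, and their sum over $x_t$ is column-stochastic for every $x_{<t}$.*

For any $t$, the learner may request a fresh example $(X_{\le t},Z_t)$. Here $Z_t$ is obtained from $S_t$ through an unknown noise matrix $T_t$ with $\|T_t^{-1}\|\le\kappa$. Each example thus carries a single label.

A classifier is the case $S_t=Y$ and $T_t=T$ for $t\ge1$, the examples being truncations of $(X,Z)$. We have $W_1(x_1)(j,i)=\pi_jP_j(x_1)$ and, for $t\ge 2$, $W_t=\operatorname{diag}(P_j(x_t\mid x_{<t}))_j$. For in-degree $D$, let $\Phi_t$ consist of the indicators of conjunctions fixing $x_t$ and at most $D$ earlier attributes. The entries of a conditional probability table sum to at most $L^D$, so we may take
$$d=n^DL^{D+1},\qquad B=kL^D. \tag{1}$$

Let $\mu$ denote the distribution of $X$ and of its prefixes. Define
$$p_t(x)=\mu(x_t\mid x_{<t}),\qquad w_t(x)=P(S_t=\cdot\mid x_{\le t}),\qquad u_t(x)=T_tw_t(x).$$
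Thus $u_t$ is the posterior of the noisy label. We put $T_0=I$, so that $u_0=e_1$. Distributions conditioned on null prefixes are chosen arbitrarily. Finally, let
$$A_t=T_tW_tT_{t-1}^{-1}=\sum_{\phi\in\Phi_t}\phi\,A_{t,\phi},\qquad A_{s:t}=A_t\cdots A_{s+1},\qquad A_{t:t}=I,$$
where $A_{t,\phi}=T_tW_{t,\phi}T_{t-1}^{-1}$, and put $K=k\kappa B$. Note that $K\ge k\ge2$.

**Lemma 1.** *For $0\le s<t\le n$,*
$$p_tu_t=A_tu_{t-1}\quad\text{whenever }\mu(x_{<t})>0, \tag{2}$$
$$\sum_{\phi,a,a'}|A_{t,\phi}(a,a')|\le K, \tag{3}$$
$$\sum_{x_{s+1},\dots,x_t}\|A_{s:t}(x)\|\le K\quad\text{for every }x_{\le s}. \tag{4}$$

*Proof.* Bayes' rule gives $p_tw_t=W_tw_{t-1}$, hence (2). The absolute entries of $A_{t,\phi}$ sum to at most $k\|A_{t,\phi}\|\le k\kappa\|W_{t,\phi}\|$, hence (3).

For (4), write $A_{s:t}=T_tW_t\cdots W_{s+1}T_s^{-1}$. The norm of the nonnegative matrix $W_t\cdots W_{s+1}$ is at most the sum of its entries. Summed over $x_{s+1},\dots,x_t$, these entries total $k$. So the left side of (4) is at most $k\kappa$. □

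## 3. A Consistent Learning Principle under CCCN

Fix a length $N\le n$. Let $M_t(x)=M_t(x_t\mid x_{<t})$, $t\le N$, be conditional distributions known to the learner. A *hybrid example of order $t$* is obtained by drawing a real example $(X_{\le t},Z_t)$ and completing the word with $M_{t+1},\dots,M_N$, without looking at the label. The word has distribution
$$H_t(x)=\mu(x_{\le t})\prod_{s=t+1}^NM_s(x),\qquad x\in\Sigma^N,\quad 0\le t\le N.$$
Given the whole word, the label still has distribution $u_t(x)$. Moreover,
$$H_{t-1}\,p_t=H_t\,M_t. \tag{5}$$

A *system of predictors* consists of functions $\hat p_t:\Sigma^N\to[0,1]$ and $\hat u_t:\Sigma^N\to\Delta_k$ for $1\le t\le N$, with $\hat u_0=e_1$. Unlike $p_t$ and $u_t$, they may depend on the attributes after position $t$.

The *basic functions* are the constant $1$ and, for all $t\le N$, the functions $M_t$, $\hat p_t$, the coordinates $\hat u_{t,a}$ and the members of $\Phi_t$. A *test* is a product of three basic functions.

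**Definition 2.** *The system is* $\delta$-calibrated *if, for all $1\le t\le N$, all labels $a$ and all tests $\psi$,*
$$\big|\mathbb E_{H_t}[(\hat u_{t,a}-\mathbf 1\{Z_t=a\})\,\psi]\big|\le\delta, \tag{6}$$
$$\big|\mathbb E_{H_{t-1}}[\hat p_t\psi]-\mathbb E_{H_t}[M_t\psi]\big|\le\delta. \tag{7}$$

Both quantities can be estimated from noisy data without knowing the noise. Inside the absolute values they equal, respectively,
$$\mathbb E_{H_t}[(\hat u_{t,a}-u_{t,a})\psi]\qquad\text{and}\qquad\mathbb E_{H_{t-1}}[(\hat p_t-p_t)\psi], \tag{8}$$
the second by (5). Although Definition 2 does not involve the unknown matrices $A_t$, it controls the residuals
$$r_t=\hat p_t\hat u_t-A_t\hat u_{t-1}.$$

**Lemma 2.** *A $\delta$-calibrated system satisfies $\mathbb E_{H_{t-1}}\|r_t\|_2^2\le4K^2\delta$ for $1\le t\le N$.*

*Proof.* By (2), on the support of $H_{t-1}$,
$$r_t=(\hat p_t-p_t)\hat u_t+p_t(\hat u_t-u_t)-A_t(\hat u_{t-1}-u_{t-1}).$$
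Take the inner product with $r_t$, and use (5) on the middle term:
$$\begin{aligned}\mathbb E_{H_{t-1}}\|r_t\|_2^2={}&\mathbb E_{H_{t-1}}\big[(\hat p_t-p_t)\langle\hat u_t,r_t\rangle\big]+\mathbb E_{H_t}\langle\hat u_t-u_t,\,M_tr_t\rangle\\&-\mathbb E_{H_{t-1}}\langle\hat u_{t-1}-u_{t-1},\,A_t^{\top}r_t\rangle .\end{aligned}$$
Each coordinate
$$r_{t,a}=\hat p_t\hat u_{t,a}-\sum_{\phi,a'}A_{t,\phi}(a,a')\,\phi\,\hat u_{t-1,a'}$$
is a linear combination of products of two basic functions. By (3), the absolute coefficients, summed over all coordinates, total at most $k+K\le2K$.

It follows that $\langle\hat u_t,r_t\rangle$, the coordinates of $M_tr_t$ and the coordinates of $A_t^\top r_t$ are linear combinations of tests. Their total absolute coefficients are at most $2K$, $2K$ and $2K^2$ respectively. By (6)–(8), the three terms are bounded in absolute value by $2K\delta$, $2K\delta$ and $2K^2\delta$; the last one vanishes when $t=1$. Since $K\ge2$, the sum is at most $4K^2\delta$. □

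Let $0<\theta<1$. Call $x\in\Sigma^t$ *typical* if, for all $1\le i\le s\le t$,
$$p_s(x)\ge\theta\qquad\text{and}\qquad\|A_{i:s}(x)\|\le\theta^{-1}p_{i+1}(x)\cdots p_s(x).$$
Prefixes of typical words are typical. For each $s$, the first condition fails with $\mu$-probability at most $L\theta$. By (4), the ratio $\|A_{i:s}\|/(p_{i+1}\cdots p_s)$ has mean at most $K$ under $\mu$. Markov's inequality therefore gives
$$\mu(X_{\le t}\text{ is not typical})\le(nL+n^2K)\,\theta. \tag{9}$$

**Proposition 1.** *Let $M_N$ be uniform on $\Sigma$ and let the system be $\delta$-calibrated. Let $G$ be the set of typical $x\in\Sigma^{N-1}$ such that $M_s(x)\ge(1-\frac1{2n})p_s(x)$ for all $s<N$. Then*
$$\sum_{x\in G}\mu(x)\sum_{b\in\Sigma}\big\|(\hat p_N\hat u_N-p_Nu_N)(xb)\big\|\le\frac{20\,nLK^2\sqrt{k\delta}}{\theta^2}. \tag{10}$$

*Proof.* Put $R=\sum_{t\le N}\|r_t\|$. Since $(1-\frac1{2n})^n\ge\frac12$, we have $H_{t-1}(xb)\ge\mu(x)/(2L)$ for all $x\in G$, $b\in\Sigma$ and $t\le N$. Lemma 2 and the Cauchy–Schwarz inequality give
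$$\sum_{x\in G}\mu(x)\sum_bR(xb)\le2L\sum_{t\le N}\mathbb E_{H_{t-1}}\|r_t\|\le4nLK\sqrt{k\delta}.$$
It is therefore enough to prove that, at each word $xb$ with $x\in G$,
$$\|\hat p_N\hat u_N-p_Nu_N\|\le5KR/\theta^2. \tag{11}$$
All functions below are evaluated at this one word. The left side of (11) is at most 2, so we may suppose that $R\le\theta^2/2$.

For $0\le t<N$, let $\ell_t=\prod_{s\le t}\hat p_s/p_s$ and $v_t=\ell_t\hat u_t-u_t$. Then $\ell_0=1$, $v_0=0$ and, by (2),
$$v_t=\frac{A_tv_{t-1}+\ell_{t-1}r_t}{p_t},\qquad\text{so that}\qquad v_t=\sum_{s=1}^t\frac{A_{s:t}}{p_{s+1}\cdots p_t}\cdot\frac{\ell_{s-1}r_s}{p_s}.$$
As $x$ is typical, $\|v_t\|\le\theta^{-2}\sum_{s\le t}\ell_{s-1}\|r_s\|$. The coordinates of $v_t$ sum to $\ell_t-1$, so $|\ell_t-1|\le\|v_t\|$. By induction on $t$, we get $\|v_t\|\le2R/\theta^2\le1$ and $\ell_t\le2$. Hence
$$\|\hat u_{N-1}-u_{N-1}\|\le\|v_{N-1}\|+|\ell_{N-1}-1|\le4R/\theta^2 .$$
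Finally, $\hat p_N\hat u_N-p_Nu_N=r_N+A_N(\hat u_{N-1}-u_{N-1})$, and $\|A_N\|\le K$ by (4). This proves (11). □

The bound (10) involves neither the error of $M$ nor the probability of the complement of $G$. Wherever the continuation model is moderately accurate, calibration predicts the next attribute and the label as accurately as we wish. This is what prevents errors from multiplying.

## 4. Learning Sequential Models under CCCN

### 4.1. Computing Calibrated Predictors

**Algorithm 1** `CALIBRATE`

> **Input:** $N$, $M_1,\dots,M_N$, $\delta$.
>
> 1. For all $t\le N$, set $\hat p_t=1/2$ and $\hat u_t=(1/k,\dots,1/k)$.
> 2. From fresh hybrid examples, estimate within $\delta/4$ every signed quantity in (6) and (7). Stop if all estimates lie in $[-3\delta/4,3\delta/4]$.
> 3. Otherwise choose an estimate outside this interval. Let $\sigma$ be its sign and $\psi$ its test, formed from the current predictors.
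>    - In case (6), replace $\hat u_t$ by the pointwise Euclidean projection of $\hat u_t-\sigma\frac\delta2\psi\,e_a$ on $\Delta_k$.
>    - In case (7), replace $\hat p_t$ by the pointwise projection of $\hat p_t-\sigma\frac\delta2\psi$ on $[0,1]$.
> 4. Return to step 2, unless more than $8N/\delta^2$ updates have been made.
>
> **Output:** the list of updates.

**Lemma 3.** *If all estimates in step 2 have the stated accuracy, `CALIBRATE` returns a $\delta$-calibrated system after at most $8N/\delta^2$ updates.*

*Proof.* The distributions $H_t$ do not change during the run. Consider
$$V=\sum_{t=1}^N\Big(\mathbb E_{H_t}\|\hat u_t-u_t\|_2^2+\mathbb E_{H_{t-1}}(\hat p_t-p_t)^2\Big).$$
Initially $V\le2N$. At an update, the relevant quantity in (8) has sign $\sigma$ and absolute value at least $\delta/2$. Projection on a convex set does not increase the distance to a point of that set. Since $0\le\psi\le1$, expanding the square shows that $V$ decreases by at least $2\cdot\frac\delta2\cdot\frac\delta2-\frac{\delta^2}4=\frac{\delta^2}4$. As $V\ge0$, the algorithm stops in step 2 after at most $8N/\delta^2$ updates, and then (6) and (7) hold. □

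There are at most $(1+N(k+d+2))^3$ tests. By Hoeffding's inequality, $O(\delta^{-2}\log(nkd/(\delta\beta)))$ examples of each order in each round make all estimates accurate with probability at least $1-\beta/n$.

Every update is pointwise. Given the numbers $M_t(x)$ and $\phi(x)$, we evaluate the predictors at $x$ by replaying the updates on an array of $N(k+1)$ numbers. No other word is visited.

### 4.2. Algorithm to Learn the Noisy Distribution

For a target accuracy $0<\varepsilon<1$, set
$$\theta=\frac{\varepsilon}{4(nL+n^2K)},\qquad\tau=\frac{\varepsilon\theta}{4n},\qquad\delta=\frac1k\left(\frac{\varepsilon\tau\theta^2}{160\,n^2LK^2}\right)^2 .$$
The right side of (10) is then $\varepsilon\tau/(8n)$.

**Algorithm 2** `SEQ-CCCN`

> For $N=1,\dots,n$:
>
> 1. Run `CALIBRATE` with $M_t=m_t$ for $t<N$ and with $M_N$ uniform.
> 2. For $x\in\Sigma^{N-1}$, let $g_N(b,a\mid x)$ be the distribution on pairs $(b,a)$ proportional to $\hat p_N(xb)\,\hat u_{N,a}(xb)$. Take it uniform if all these numbers vanish.
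> 3. Let $m_N(b\mid x)=\sum_ag_N(b,a\mid x)$.
>
> **Output:** for each $N\le n$, the distribution
> $$Q_N(x,a)=g_N(x_N,a\mid x_{<N})\prod_{t<N}m_t(x_t\mid x_{<t}).$$

The functions $g_N$ and $m_N$ are represented by the lists of updates. To evaluate them along a word, we compute $m_1,m_2(\cdot\mid x_1),m_3(\cdot\mid x_{\le2}),\dots$ in order and store the results. Computing $g_N(\cdot,\cdot\mid x_{<N})$ takes $L$ replays of the list of stage $N$, one for each value of $x_N$. All of them use the stored numbers $m_t(x_t\mid x_{<t})$, $t<N$, which do not depend on $x_N$. A whole word thus costs at most $nL$ replays. The same procedure completes hybrid examples and samples from $Q_N$.

**Theorem 1.** *For every sequential model and all noise matrices with $\|T_t^{-1}\|\le\kappa$, with probability at least $1-\beta$, each output $Q_N$ of `SEQ-CCCN` is within total variation distance $\varepsilon$ of the distribution of $(X_{\le N},Z_N)$. Training, evaluation and sampling take time*
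$$\operatorname{poly}(n,k,L,d,B,\kappa,1/\varepsilon,\log(1/\beta)).$$
*The number of examples obeys the same bound with $\log d$ in place of $d$.*

*Proof.* The resource bounds follow from Section 4.1 and the preceding paragraph. With probability at least $1-\beta$, all stages return calibrated systems. We suppose that this is the case.

Let
$$\operatorname{err}_t(x)=\sum_{b,a}\big|g_t(b,a\mid x_{<t})-(p_tu_{t,a})(x_{<t}b)\big|,$$
which is a function of $x_{<t}$. Normalizing a nonnegative vector at most doubles its $\ell_1$ distance to a probability vector; this remains true with our convention for the zero vector. Let $G_t$ be the set $G$ of stage $t$. Proposition 1 gives
$$\mathbb E_\mu\big[\mathbf 1\{X_{<t}\in G_t\}\operatorname{err}_t\big]\le\varepsilon\tau/(4n). \tag{12}$$

Call $x\in\Sigma^N$ *good* if it is typical and $\operatorname{err}_t(x)\le\tau$ for all $t\le N$. If $x$ is typical and $\operatorname{err}_s(x)\le\tau$, then
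$$m_s(x_s\mid x_{<s})\ge p_s(x)-\tau\ge\Big(1-\frac\varepsilon{4n}\Big)p_s(x). \tag{13}$$
Consequently, if $x$ is typical and $t$ is the first index with $\operatorname{err}_t(x)>\tau$, then $x_{<t}\in G_t$. By (12) and Markov's inequality, this event has probability at most $\varepsilon/(4n)$ for each $t$. Together with (9), this shows that the words which are not good have probability at most $\varepsilon/2$.

For a good word, (13) gives $Q_N(x,a)\ge(1-\frac\varepsilon4)\,\mu(x_{<N})\,g_N(x_N,a\mid x_{<N})$. Writing $P(x,a)=\mu(x_{<N})\,(p_Nu_{N,a})(x)$ for the true probability, we obtain
$$\big(P(x,a)-Q_N(x,a)\big)_+\le\frac\varepsilon4P(x,a)+\mu(x_{<N})\big|(p_Nu_{N,a})(x)-g_N(x_N,a\mid x_{<N})\big|.$$
Summed over good words and all labels, the right side is at most $\varepsilon/4+\tau$. The total variation distance $\sum(P-Q_N)_+$ is thus at most $\varepsilon/2+\varepsilon/4+\tau\le\varepsilon$. □

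The accuracy argument uses only the calibration of each stage. Provided the data follow a sequential model, predictors obtained by any other method can therefore be certified by checking (6) and (7), stage by stage, on held-out noisy data.

Let $\tilde u_t(x)$ be the conditional distribution of the label under $Q_t$. We have $\mu(x)\|\tilde u_t-u_t\|\le\|Q_t(x,\cdot)-P(x,\cdot)\|+|Q_t(x)-\mu(x)|$, so the noisy posterior is learned as well:
$$\mathbb E_\mu\|\tilde u_t-u_t\|\le4\varepsilon. \tag{14}$$

### 4.3. Bayesian Networks and Hidden Markov Models

**Corollary 1.** *For every Bayesian network classifier of in-degree $D$ with known ordering, the distribution of $(X,Z)$ can be learned within total variation $\varepsilon$, with probability $1-\beta$, in time*
$$(nL)^{O(D+1)}\operatorname{poly}(k,\kappa,1/\varepsilon,\log(1/\beta)),$$
*from $\operatorname{poly}(n,k,L^{D+1},\kappa,1/\varepsilon,\log(1/\beta))$ examples.*

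*Proof.* Apply Theorem 1 with (1). □

A factor $(nL)^{O(D+1)}$ already appears in the usual search over parent sets with clean labels.

**Corollary 2.** *Let $X_1,\dots,X_n$ be emitted by any stationary hidden Markov model with $k$ states. Let $Z$ be obtained from the last state through an unknown matrix $T$ with $\|T^{-1}\|\le\kappa$. From independent copies of $(X,Z)$, their distribution can be learned within total variation $\varepsilon$, with probability $1-\beta$, in time $\operatorname{poly}(n,k,L,\kappa,1/\varepsilon,\log(1/\beta))$.*

*Proof.* Let $\Phi_t$ consist of the indicators of the value of $x_t$, so that $d=L$ and $B=k$ are admissible. The initial distribution is absorbed in $W_1$. By stationarity, the last $t$ symbols together with $Z$ are distributed as $(X_{\le t},Z_t)$. Theorem 1 applies. □

Without labels, hidden Markov models can encode noisy parities (Mossel & Roch, 2006).

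## 5. Recovering the Noise-Free Classifier

We return to the classifiers of Section 2.1. The noisy distribution does not always determine the clean one. Suppose for instance that $T$ and $\pi$ are positive and that $\sum_jc_jP_j=0$ for some $c\ne0$. Adding a small multiple of $c$ to one row of the table $T(a,j)\pi_j$ changes the prior and leaves the distribution of $(X,Z)$ unchanged. Some further hypothesis is therefore necessary, and we treat two.

To fix the names of the classes, we assume throughout this section that
$$T(j,j)\ge T(j,i)+\gamma\qquad\text{for all }i\ne j. \tag{15}$$
For two classes this reads $\eta^0+\eta^1\le1-\gamma$. Margins such as $\gamma>0$ are given to the learner. The *excess risk* of a classifier is its error on noise-free data minus that of the Bayes classifier.

**Lemma 4.** *Suppose that $\|\hat T-T\|\le\xi$ and $\mathbb E_\mu\|\tilde u_n-u_n\|\le\xi'$. Then the classifier $x\mapsto\arg\max_j(\hat T^{-1}\tilde u_n(x))_j$, defined arbitrarily if $\hat T$ is singular, has excess risk at most $2\kappa(\xi+\xi')$.*

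*Proof.* We may suppose that $\xi\le1/(2\kappa)$, so that $\|\hat T^{-1}\|\le2\kappa$. The excess risk at $x$ is at most
$$\|\hat T^{-1}\tilde u_n-w_n\|=\big\|\hat T^{-1}\big(\tilde u_n-u_n+(T-\hat T)w_n\big)\big\|.$$
Take expectations. □

### 5.1. Classes with Anchors

The anchor estimator of Patrini et al. (2017) needs the noisy posterior, which (14) now supplies.

**Theorem 2.** *Suppose that $\mu(w_{n,j}\ge1-\alpha)\ge\rho$ for every class $j$. With probability $1-\beta$, one can find a classifier with excess risk at most $4\kappa\alpha/\gamma+\varepsilon$, in time polynomial in the parameters of Theorem 1 and in $1/\rho$, $1/\gamma$ and $1/\beta$.*

*Proof.* Draw $\lceil\rho^{-1}\ln(2k/\beta)\rceil$ words, independently of training. With probability at least $1-\beta/2$, they include for each $j$ a word with $w_{n,j}\ge1-\alpha$. At such a word, $u_{n,j}\ge T(j,j)-\alpha$.

Let $\xi=\varepsilon\gamma/(12\kappa)$. By (14) and Markov's inequality, an inverse polynomial accuracy in Theorem 1 ensures, with probability at least $1-\beta/2$, that $\|\tilde u_n-u_n\|\le\xi$ both in mean and at all drawn words.

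Let $x^j$ be a drawn word maximizing $\tilde u_{n,j}$, and take $\tilde u_n(x^j)$ as column $j$ of $\hat T$. By (15),
$$T(j,j)-\alpha-2\xi\le u_{n,j}(x^j)\le T(j,j)-\gamma\big(1-w_{n,j}(x^j)\big).$$
Hence $\|w_n(x^j)-e_j\|\le2(\alpha+2\xi)/\gamma$ and $\|\hat T-T\|\le(2\alpha+5\xi)/\gamma$. Lemma 4 concludes. □

### 5.2. Classes without Anchors

When the classes overlap everywhere, $T$ can be read from their structure.

**Definition 3.** *A* probe *consists of a position $t\ge2$, a symbol $b$ and an efficiently computable map $\Psi=(\psi_1,\dots,\psi_h):\Sigma^{t-1}\to[0,1]^h$ such that, for some unknown coefficients $c_{jl}$,*
$$P_j(b\mid x)=\sum_lc_{jl}\,\psi_l(x)\qquad\text{for all $j$, whenever }\Psi(x)\ne0 .$$
*The probe* separates *classes $i$ and $j$ with margin $\rho>0$ if $|c_{il}-c_{jl}|\ge\rho$ for some $l$, and*
$$\mathbb E_\mu\big[(\Psi\otimes w_{t-1})(\Psi\otimes w_{t-1})^\top\big]\succeq\rho I. \tag{16}$$

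Condition (16) is a quantitative form of the linear independence of the functions $\psi_l\,\pi_jP_j$ on $\Sigma^{t-1}$.

Probes are easy to list. If the classes share a known graph, let $\Psi$ be the indicator of one configuration of the parents of $X_t$. If the graphs are unknown, let $\Psi$ be a basis of the span of the functions of at most $D$ attributes. For Naive Bayes with two classes of positive prior, some probe with $\Psi=1$ has a positive margin exactly when the classes differ on at least two attributes. This is the case covered by the formulas of Denis et al. (2006).

**Theorem 3.** *Suppose that a list of probes is given, and that every two classes are separated with margin $\rho$ by some probe of the list, which need not be known. With probability $1-\beta$, one can find $\hat T$ with $\|\hat T-T\|\le\varepsilon$ and a classifier with excess risk at most $\varepsilon$. The time is polynomial in the parameters of Theorem 1, the total size of the list, $1/\rho$, $1/\gamma$ and $1/\beta$.*

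*Proof.* For a probe, put $f=\Psi\otimes u_{t-1}$ and
$$\Gamma=\mathbb E[ff^\top],\qquad C=\mathbb E[\mathbf 1\{X_t=b\}\,e_Zf^\top],\qquad\Lambda_l=T\operatorname{diag}(c_{1l},\dots,c_{kl})\,T^{-1}.$$
Where $\Psi\ne0$, we have $\mathbb E[\mathbf 1\{X_t=b\}e_Z\mid X_{<t}]=\sum_l\psi_l\Lambda_lu_{t-1}$. Elsewhere $f=0$. Therefore
$$C=[\Lambda_1\ \cdots\ \Lambda_h]\,\Gamma. \tag{17}$$
The least singular value of $T$ is at least $1/(\kappa\sqrt k)$. So (16) implies $\Gamma\succeq\rho'I$, where $\rho'=\rho/(k\kappa^2)$.

Replacing $u_{t-1}$ by $\tilde u_{t-1}$ changes each entry of $\Gamma$ and $C$ by at most $2\,\mathbb E\|\tilde u_{t-1}-u_{t-1}\|$. By (14) and Hoeffding's inequality, with probability at least $1-\beta/2$ we obtain estimates $\hat\Gamma,\hat C$ for all probes, to any prescribed inverse polynomial accuracy.

Keep the probes with $\hat\Gamma\succeq\frac12\rho'I$. When the spectral errors are below $\rho'/4$, all probes satisfying (16) are kept, and all kept probes have $\Gamma\succeq\frac14\rho'I$. By (17), $\hat C\hat\Gamma^{-1}$ then estimates their matrices $\Lambda_l$ to any prescribed inverse polynomial accuracy.

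We finish with a standard random diagonalization, as in Mossel and Roch (2006). Let $\Lambda=T\operatorname{diag}(\lambda)T^{-1}$ be the combination of all matrices $\Lambda_l$ of all kept probes, with independent coefficients uniform on $[-1,1]$. For $i\ne j$, one of these coefficients enters $\lambda_i-\lambda_j$ with a factor of absolute value at least $\rho$, so $P(|\lambda_i-\lambda_j|<s)\le s/\rho$. With probability at least $1-\beta/2$, all gaps are therefore at least $s=\beta\rho/k^2$.

Let $\hat\Lambda$ be the same combination of the estimates. Then $T^{-1}\hat\Lambda T=\operatorname{diag}(\lambda)+E$, and we can ensure $\|E\|\le\chi$ for any inverse polynomial $\chi\le s/16$. By Gershgorin's theorem for columns, the disc of radius $\chi$ about each $\lambda_j$ contains exactly one eigenvalue. This eigenvalue is real, because the matrix is real.

Let $y$ be a corresponding real eigenvector, with $\|y\|=1$ and $y_j\ge0$. The eigenvalue equation gives $(s-\chi)\sum_{i\ne j}|y_i|\le\|Ey\|\le\chi$. Hence $\|y-e_j\|\le4\chi/s\le1/4$. The eigenvector $Ty$ of $\hat\Lambda$, scaled so that its coordinates sum to 1, is then within $11\chi/s$ of $Te_j$.

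We have thus estimated the columns of $T$ in an unknown order. When $11\chi/s<\gamma/2$, condition (15) identifies column $j$ as the estimate with the largest $j$-th coordinate. Take also $11\chi/s\le\varepsilon/(4\kappa)$ and $\mathbb E\|\tilde u_n-u_n\|\le\varepsilon/(4\kappa)$, and apply Lemma 4. □

### 5.3. The Number of Attributes Needed

Fix a symbol $0\in\Sigma$. Let $\Psi^*$ list the indicators of all conjunctions of at most $D$ conditions $x_i=c$, with $c\ne0$ and distinct $i<n$, including the empty conjunction. These
$$h=\sum_{i\le D}\binom{n-1}{i}(L-1)^i$$
functions span every function of at most $D$ of the first $n-1$ attributes. So $(n,0,\Psi^*)$ is a probe whatever the graphs are.

**Proposition 2.** *Suppose that $L^{n-1}\ge k(nL)^{2D}$. Fix a positive prior and any $k$ graphs of in-degree at most $D$ compatible with the ordering. For almost all conditional probability tables, the probe $(n,0,\Psi^*)$ separates every two classes with a positive margin.*

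*Proof.* For almost all tables, the functions $P_j(0\mid x_{<n})$ are pairwise distinct, and so are their coefficient vectors. The matrix in (16) is positive definite exactly when the $kh$ functions $\psi_lP_j$ on $\Sigma^{n-1}$ are linearly independent. Their Gram determinant is a polynomial in the table entries, so one example of independence suffices.

A Hamming ball of radius $2D$ in $\Sigma^{n-1}$ has at most $(nL)^{2D}$ points. A greedy choice therefore gives words $y^1,\dots,y^k$ at pairwise distance more than $2D$. On the first $n-1$ attributes, let $P_j$ be the product of the distributions that put mass $1-\zeta$ on $y^j_i$ and spread the remaining mass $\zeta>0$ uniformly. Product distributions are compatible with every graph.

Since the factors are positive, the span of the $\psi_lP_j$, $l\le h$, contains every product obtained from $P_j$ by replacing at most $D$ factors with arbitrary functions. In particular, it contains the $h$ products in which at most $D$ factors are replaced by point masses at symbols different from those of $y^j$. As $\zeta\to0$, these tend to the point masses of the ball of radius $D$ about $y^j$. The $k$ balls are disjoint, so for small $\zeta$ the $kh$ products are linearly independent. The $kh$ functions $\psi_lP_j$ then span a space of dimension $kh$, and so they are independent. □

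For fixed $D$ and $L$, it thus suffices to have $\log_Lk+O(\log\log k)$ attributes. By the remark opening this section, $\log_Lk$ are necessary to identify the clean distribution when $T$ and $\pi$ are positive. Proposition 2 is qualitative: it gives no lower bound on the margin that enters the running time of Theorem 3.

## 6. Conclusion

Calibration on hybrid examples is a consistent learning principle under CCCN. It can be checked on noisy data and enforced in polynomial time. It learns the noisy distribution of every Bayesian network classifier of fixed in-degree and known ordering, for any number of classes. It also yields the noise-free classifier under either condition of Section 5.

The learned distribution is represented by a circuit rather than by a network. The polynomial bounds have high degree, and we make no claim about practical performance. It remains to find the optimal rates, to bound the margin of Proposition 2 for randomly perturbed tables, and to treat unknown orderings and misspecified models.

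## References

Anandkumar, A., Hsu, D., & Kakade, S. (2012a). A method of moments for mixture models and hidden Markov models. *COLT*.

Anandkumar, A., Hsu, D., Huang, F., & Kakade, S. (2012b). Learning mixtures of tree graphical models. *NIPS*.

Chen, S., & Moitra, A. (2019). Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*.

Daumé III, H., Langford, J., & Marcu, D. (2009). Search-based structured prediction. *Machine Learning, 75*.

Denis, F., Magnan, C. N., & Ralaivola, L. (2006). Efficient learning of Naive Bayes classifiers under class-conditional classification noise. *ICML*.

Feldman, J., O'Donnell, R., & Servedio, R. A. (2008). Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing, 37*.

Friedman, N., Geiger, D., & Goldszmidt, M. (1997). Bayesian network classifiers. *Machine Learning, 29*.

Gopalan, P., Kim, M. P., Singhal, M., & Zhao, S. (2022). Low-degree multicalibration. *COLT*.

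Hébert-Johnson, Ú., Kim, M. P., Reingold, O., & Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.

Hirose, Y., Narahara, A., & Kanamori, T. (2026). Mixture proportion estimation and weakly-supervised kernel test for conditional independence. arXiv:2604.07191.

Jaeger, H. (2000). Observable operator models for discrete stochastic time series. *Neural Computation, 12*.

Kanamori, T., Hirose, Y., & Yamamoto, S. (2026). Identifiability and estimation for unlabeled finite mixtures under marginal independence. arXiv:2606.07914.

Katz-Samuels, J., Blanchard, G., & Scott, C. (2019). Decontamination of mutual contamination models. *JMLR, 20*.

Liu, A., & Moitra, A. (2025). Model stealing for any low-rank language model. *STOC*. arXiv:2411.07536.

Mossel, E., & Roch, S. (2006). Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability, 16*.

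Natarajan, N., Dhillon, I., Ravikumar, P., & Tewari, A. (2013). Learning with noisy labels. *NIPS*.

Patrini, G., Rozza, A., Menon, A. K., Nock, R., & Qu, L. (2017). Making deep neural networks robust to label noise: a loss correction approach. *CVPR*.

Scott, C., Blanchard, G., & Handy, G. (2013). Classification with asymmetric label noise: consistency and maximal denoising. *COLT*.

Sun, W., Venkatraman, A., Boots, B., & Bagnell, J. A. (2016). Learning to filter with predictive state inference machines. *ICML*.

Trevisan, L., Tulsiani, M., & Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.
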